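# A short proof of the energy estimate for neural network approximations of regularized density functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csirik, Laestadius and Oster bound the error in the ground-state energy made by regularizing a density functional and replacing the result by a neural network. We derive their estimate from one elementary inequality and one finite covering. The network is built directly from the ground-state energies of finitely many potentials, and can be chosen nonnegative, convex and smooth. No regularity theory for the Moreau–Yosida envelope is needed. For canonical functionals we obtain the original estimate under weaker hypotheses. For functionals that allow the particle number to vary, the statement as printed is false. We correct it, and we show that our construction proves the printed conclusion in every case in which it is true.

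## 1. Introduction

In density-functional theory (DFT), the ground-state energy $E_N(v)$ of $N$ electrons in a potential $v$ is found by minimizing $F(\rho)+\langle v,\rho\rangle$ over densities $\rho$. Lieb [9] placed this principle within convex analysis. The universal functional $F$ is discontinuous, which led Kvaal, Ekström, Teale and Helgaker [8] to work with its Moreau–Yosida regularization $F^\varepsilon$.

Csirik, Laestadius and Oster [5] approximate $F^\varepsilon$ by a neural network $\mathcal{NN}$ on a compact set $K$ of densities. Their main result [5, Theorem 3.7] asserts that, for every $\delta>0$, the energy of a suitable network satisfies

$$
|E_N(v)-E_{\mathcal{NN},K}(v)|\le \frac{\varepsilon}{2}\|v\|^2+\delta \tag{1}
$$

for all $v\in V_K$. Here $V_K$ consists of the potentials whose regularized energy can be computed within $K$. They assume that $F$ is proper, nonnegative, convex and lower semicontinuous, and that either the density space is reflexive or bounded subsets of the level sets of $F$ are weakly sequentially compact. Their proof takes the continuity of $F^\varepsilon$ from a Moreau–Yosida theory on a renormed space and applies an approximation theorem to $F^\varepsilon$. It then uses a duality formula for the regularized energy and compares minimizing sequences.

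We start from the energies instead. For a fixed $v$, a lower bound on $E_{\mathcal{NN},K}(v)$ just says that $\mathcal{NN}$ lies above a certain affine function on $K$. The term $\frac\varepsilon2\|v\|^2$ makes this requirement automatic for large $v$. The remaining affine functions have bounded slopes, so finitely many of them suffice up to $\delta$, and their maximum is the network. The opposite bound follows from $st\le\frac\varepsilon2s^2+\frac1{2\varepsilon}t^2$. This argument uses no renorming, proximal points, subgradients or duality theorem, and it needs $F$ only to be proper and nonnegative.

The statement in [5] requires one correction: it is false in the generality in which it is printed (Proposition 3.4). The reason is that regularization mixes different particle numbers. We prove the following.

- For canonical functionals, such as Lieb's, (1) holds exactly as printed.
- For any functional that is finite at some $N$-particle density, (1) holds if the particle number is fixed before regularizing. If it is fixed afterwards, as in [5], then (1) holds with $v$ measured from its chemical potential.
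- With all definitions of [5] unchanged, our construction gives the printed conclusion whenever that conclusion is true.

The ingredients have precedents. Our affine functions are those of the regularized Lieb variational principle [8, Eqs. (38b), (39b)], and the covering step is the usual Arzelà–Ascoli argument. Approximation of convex functions by finite maxima of affine functions is classical, see e.g. [2], and it underlies [5, Lemma 4.1]. Kratsios [7] discretizes a dual formula to obtain convex networks for convex Lipschitz functionals on Hilbert spaces. The conversion of a maximum into the various network architectures follows [1, 3, 4, 6]. The contribution of this note is the direct route to (1) and the determination of its range of validity.

**Outline.** Section 2 fixes the notation and Section 3 states the results. The error estimate is proved in Sections 4.1–4.3. Sections 4.4 and 4.5 concern the complementary statements.

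## 2. Preliminary notions

### 2.1. Density functionals and energies

Let $X$ be a real normed space with a distinguished functional $\mathbf 1\in X^*$, the particle number. In DFT, $\langle\mathbf 1,\rho\rangle=\int\rho$. We identify $\mu\in\mathbb R$ with the constant potential $\mu\mathbf 1$ and put $X_N=\{\rho\in X:\langle\mathbf 1,\rho\rangle=N\}$. The norm on $X$ is arbitrary, so it may be the equivalent norm chosen in [5]. Potentials carry the dual norm.

Throughout, $F:X\to[0,+\infty]$ is not identically $+\infty$, the set $K\subset X_N$ is nonempty and compact, and $\varepsilon>0$. The regularization

$$
F^\varepsilon(\rho)=\inf_{\tau\in X}\Big[F(\tau)+\frac1{2\varepsilon}\|\rho-\tau\|^2\Big]
$$

is finite everywhere and satisfies $0\le F^\varepsilon\le F$. We use the energies

$$
\begin{aligned}
E(v)&=\inf_{\rho\in X}[F(\rho)+\langle v,\rho\rangle], &
E_N(v)&=\inf_{\rho\in X_N}[F(\rho)+\langle v,\rho\rangle],\\
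E_N^\varepsilon(v)&=\inf_{\rho\in X_N}[F^\varepsilon(\rho)+\langle v,\rho\rangle], &
E_{\Phi,K}(v)&=\inf_{\rho\in K}[\Phi(\rho)+\langle v,\rho\rangle],
\end{aligned}
$$

where $\Phi$ is any function defined on $K$. As in [5], we set

$$
V_K=\{v\in X^*:E_{F^\varepsilon,K}(v)=E_N^\varepsilon(v)\}.
$$

Since $0\le F^\varepsilon\le F$ and $K$ is bounded,

$$
-\infty<E_{F^\varepsilon,K}(v)\le E_N(v)\qquad\text{for all }v\in V_K. \tag{2}
$$

We call $\mu\in\mathbb R$ a *chemical potential* of $v$ if

$$
E_N(v)=E(v-\mu)+\mu N. \tag{3}
$$

We call $F$ *canonical* if $F=+\infty$ outside $X_N$. In that case every real number is a chemical potential of every $v$. The Levy–Lieb and Lieb functionals are canonical, whereas the grand-canonical functional $F_{\rm GC}$ considered in [5] is not.

### 2.2. Neural networks

We consider three classes of networks.

(a) *ReLU networks* consist of a continuous affine map $X\to\mathbb R^n$ followed by a finite feedforward network with activation $t_+=\max\{0,t\}$.

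(b) *Log-sum-exp networks* have the form $T\log\sum_{i=0}^n e^{a_i/T}$, with $T>0$ and continuous affine $a_i:X\to\mathbb R$. They are convex and infinitely Fréchet differentiable.

(c) The class $\mathfrak N(\sigma)$ is the span of the neurons $\rho\mapsto\langle\ell,\sigma(A\rho+b)\rangle$, where $\ell\in X^*$, $A\in\mathcal L(X)$ and $b\in X$. The activation $\sigma:X\to X$ is continuous and *discriminatory*: no nonzero finite signed regular Borel measure on a compact set annihilates all neurons.

The definition in (c) is that of [3]. The word "positive" in its restatement in [5] must be read as "signed", since otherwise a nonzero constant $\sigma$ would qualify.

The following standard observation lets us treat the three classes together.

**Lemma 2.1.** *Let $G$ be a maximum of finitely many continuous affine functions on $X$, and let $\delta>0$. Each of the classes* (a)–(c) *contains a network with $G\le\mathcal{NN}\le G+\delta$ on $K$. In classes* (a) *and* (b), *the network is convex and these inequalities hold on all of $X$.*

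## 3. Main results

### 3.1. Reduction to finitely many potentials

For $v\in X^*$ define

$$
a_v(\rho)=E(v)-\frac\varepsilon2\|v\|^2-\langle v,\rho\rangle .
$$

This function is continuous and affine, unless $E(v)=-\infty$, in which case $a_v\equiv-\infty$.

**Proposition 3.1.** *We have $a_v\le F^\varepsilon$ on $X$ for every $v\in X^*$. Moreover, given $V\subset X^*$, $c\in\mathbb R$ and $\delta>0$, there are $n\ge0$ and $v_1,\dots,v_n\in V$ with finite $E(v_i)$ such that*

$$
G=\max\{c,a_{v_1},\dots,a_{v_n}\}
$$

*satisfies $a_v\le G+\delta$ on $K$ for all $v\in V$.*

### 3.2. The error estimate for the ground-state energy

**Theorem 3.2.** *For every $\delta>0$, each of the classes* (a)–(c) *contains a network $\mathcal{NN}$, nonnegative on $K$, such that*

$$
-\delta\le E_N(v)-E_{\mathcal{NN},K}(v)\le\frac\varepsilon2\|v-\mu\|^2+\delta \tag{4}
$$

*for every $v\in V_K$ and every chemical potential $\mu$ of $v$. In particular, if $F$ is canonical, then* (1) *holds for all $v\in V_K$. In classes* (a) *and* (b), *the network is convex and nonnegative on all of $X$.*

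If $F$ is finite somewhere on $X_N$, let $F_N$ be the functional equal to $F$ on $X_N$ and to $+\infty$ elsewhere. It is canonical and has the same energy $E_N$ as $F$. Hence **Theorem 3.2 gives (1) for every such $F$, provided $V_K$ is formed with $(F_N)^\varepsilon$.**

Convexity of $F$ is needed only for the following complement.

**Proposition 3.3.** *Suppose that $F$ is convex.*

(i) *The network constructed for Theorem 3.2 satisfies $|\mathcal{NN}-F^\varepsilon|\le\delta$ on $K$. Hence $|E_{\mathcal{NN},K}-E^\varepsilon_N|\le\delta$ on $V_K$.*

(ii) *If $F$ is finite at some density with fewer than $N$ particles and at some density with more than $N$ particles, then every $v\in V_K$ has a chemical potential.*

Part (ii) applies to $F_{\rm GC}$ for $N>0$, so in that case (4) covers all of $V_K$.

*Remark 1.* Removing the weak compactness hypothesis matters on $X=L^1(\mathbb R^3)\cap L^3(\mathbb R^3)$. There $F_{\rm GC}$ does not satisfy it, contrary to the second assertion of [5, Theorem 2.1]. Indeed, translate the density $\phi^2$ to infinity, where $0\ne\phi\in C_c^\infty(\mathbb R^3;\mathbb R)$. The translates are bounded and share one finite value of $F_{\rm GC}$. A weak subsequential limit would vanish on every ball and yet have integral $\int\phi^2>0$.

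### 3.3. The range of validity of the original statement

The proof in [5] uses the identity $E_N^\varepsilon(v)=E_N(v)-\frac\varepsilon2\|v\|^2$, which is Eq. (9) there. Its analogue for infima over all of $X$ is correct. At fixed particle number it fails, because adding a constant to $v$ leaves $E_N-E_N^\varepsilon$ unchanged but changes $\|v\|$. No other choice of network repairs the resulting statement.

**Proposition 3.4.** *Let $X=L^2((0,1)^3)$, $N=1$ and $\varepsilon>0$. There are a proper, nonnegative, convex, lower semicontinuous $F$ and a compact $K\subset X_1$ with $V_K\neq\emptyset$ such that, for $\delta<5\varepsilon/4$, no function $\Phi:K\to\mathbb R$ in place of $\mathcal{NN}$ satisfies* (1) *on $V_K$.*

This example meets all hypotheses of [5, Theorem 3.7]. The estimate also fails, trivially, if $F\equiv+\infty$ on $X_N$. In all other cases, Proposition 3.1 decides when the printed conclusion holds. In the next statement, $V_K$ is formed with $F^\varepsilon$, exactly as in [5].

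**Theorem 3.5.** *Suppose that $F$ is finite somewhere on $X_N$ and that $V_K\ne\emptyset$. Put*

$$
H(\rho)=\sup_{w\in V_K}\Big[E_N(w)-\frac\varepsilon2\|w\|^2-\langle w,\rho\rangle\Big].
$$

*The following are equivalent.*

(i) *For every $\delta>0$, some function $\Phi:K\to\mathbb R$ in place of $\mathcal{NN}$ satisfies* (1) *on $V_K$.*

(ii) *$E_{H,K}(v)\le E_N(v)+\frac\varepsilon2\|v\|^2$ for all $v\in V_K$.*

(iii) *For every $\delta>0$, each of the classes* (a)–(c) *contains a network satisfying* (1) *on $V_K$, which is convex in classes* (a) *and* (b).

## 4. Proofs

### 4.1. Proof of Lemma 2.1

Write $G=\max\{a_0,\dots,a_n\}$. For (a), take $G$ itself, using $\max\{s,t\}=(s-t)_++t_+-(-t)_+$ repeatedly, as in [1]. For (b), take $T$ small in the inequalities

$$
G\le T\log\sum_{i=0}^ne^{a_i/T}\le G+T\log(n+1),
$$

as in [4].

For (c), we use Cybenko's argument [6, 3]. The restrictions of $\mathfrak N(\sigma)$ to $K$ are dense in $C(K)$, since otherwise the Hahn–Banach and Riesz theorems would give a nonzero signed measure annihilating all neurons. Now approximate $G+\delta/2$ on $K$ to within $\delta/2$. ∎

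### 4.2. Proof of Proposition 3.1

Let $F(\tau)<\infty$. From $E(v)\le F(\tau)+\langle v,\tau\rangle$ we get

$$
a_v(\rho)\le F(\tau)+\|v\|\,\|\rho-\tau\|-\frac\varepsilon2\|v\|^2\le F(\tau)+\frac1{2\varepsilon}\|\rho-\tau\|^2. \tag{5}
$$

Taking the infimum over $\tau$ gives $a_v\le F^\varepsilon$.

For the second claim, we need only consider the set $B$ of those $v\in V$ for which $a_v>c$ somewhere on $K$. If $B$ is empty, take $G=c$. For fixed $\tau$, the middle term of (5) tends to $-\infty$ as $\|v\|\to\infty$, uniformly for $\rho\in K$. Hence there is $L>0$ with $\|v\|\le L$ on $B$.

Cover $K$ by balls of radius $\delta/(3L)$ with centers $\rho_1,\dots,\rho_n$. Choose $v_i\in B$ so that $a_{v_i}(\rho_i)$ is within $\delta/3$ of $\sup_{v\in B}a_v(\rho_i)$, which is finite by (5). For $v\in B$ and $\rho$ in the $i$-th ball,

$$
a_v(\rho)\le a_v(\rho_i)+\frac\delta3\le a_{v_i}(\rho_i)+\frac{2\delta}3\le a_{v_i}(\rho)+\delta\le G(\rho)+\delta. \qquad\blacksquare
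$$

### 4.3. Proof of Theorem 3.2

Take $G$ from Proposition 3.1 with $V=X^*$ and $c=0$, so that $0\le G\le F^\varepsilon$. Lemma 2.1 turns $G$ into a network with the stated positivity and convexity, and

$$
a_w-\delta\le\mathcal{NN}\le F^\varepsilon+\delta\quad\text{on }K,\qquad\text{for all }w\in X^*. \tag{6}
$$

Put $w=v-\mu$, add $\langle v,\rho\rangle$, and take the infimum over $\rho\in K\subset X_N$. This gives

$$
E(v-\mu)+\mu N-\frac\varepsilon2\|v-\mu\|^2-\delta\le E_{\mathcal{NN},K}(v)\le E_{F^\varepsilon,K}(v)+\delta .
$$

Using (3) on the left and (2) on the right yields (4). If $F$ is canonical, take $\mu=0$. ∎

### 4.4. Proof of Proposition 3.3

(i) We use the standard fact that a finite convex function on a normed space which is locally bounded above has a subgradient in $X^*$ at every point [10, Chapter 2]. It applies to $F^\varepsilon$, which is convex as a partial infimum of a jointly convex function, and is bounded on bounded sets.

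Let $-w$ be a subgradient of $F^\varepsilon$ at $\rho\in K$. For all $\tau,h\in X$,

$$
F(\tau)+\frac1{2\varepsilon}\|h\|^2\ge F^\varepsilon(\tau-h)\ge F^\varepsilon(\rho)-\langle w,\tau-h-\rho\rangle .
$$

Rearranging,

$$
\big[F(\tau)+\langle w,\tau\rangle\big]+\Big[\frac1{2\varepsilon}\|h\|^2-\langle w,h\rangle\Big]-\langle w,\rho\rangle\ge F^\varepsilon(\rho).
$$

The infima of the two brackets are $E(w)$ and $-\frac\varepsilon2\|w\|^2$. Thus $a_w(\rho)\ge F^\varepsilon(\rho)$, and (6) gives $|\mathcal{NN}-F^\varepsilon|\le\delta$ on $K$. Adding $\langle v,\cdot\rangle$ to both functions and taking infima over $K$ proves the claim about the energies.

(ii) Let $v\in V_K$, and define $E_\lambda(v)$ for real $\lambda$ by minimizing over $X_\lambda$. The function $\lambda\mapsto E_\lambda(v)$ is convex. It is less than $+\infty$ near $N$ by hypothesis, and finite at $N$ by (2). It therefore has a supporting line at $N$, of slope $\mu$ say. Then

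$$
E(v-\mu)=\inf_{\lambda\in\mathbb R}[E_\lambda(v)-\mu\lambda]=E_N(v)-\mu N. \qquad\blacksquare
$$

### 4.5. Proofs of Section 3.3

*Proof of Proposition 3.4.* Choose $w\in X$ with $\int w=0$ and $\|w\|=1$, and put $u=1+2w$. Let $F=0$ on the line $\mathbb Ru$ and $F=+\infty$ elsewhere. Then $F^\varepsilon(\rho)=\|P\rho\|^2/(2\varepsilon)$, where $P$ is the orthogonal projection onto $u^\perp$. For $t=1,2$ set

$$
v_t=tw,\qquad \rho_t=1+(2-5\varepsilon t)w=(1-2\varepsilon t)u+\varepsilon t(2-w),
$$

and let $K=\{\rho_1,\rho_2\}\subset X_1$.

Since $2-w\perp u$, the gradient of the convex function $F^\varepsilon+\langle v_t,\cdot\rangle$ at $\rho_t$ is $t(2-w)+tw=2t$. This is a constant function, so $\rho_t$ is a minimizer on $X_1$. Hence $v_1,v_2\in V_K$. The only point of $X_1$ at which $F$ is finite is $u$, so $E_1(v_t)=2t$.

Let $\Phi:K\to\mathbb R$ be arbitrary. We have $v_2-v_1=w$ and $\langle w,\rho\rangle\le2-5\varepsilon$ on $K$. Therefore

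$$
E_{\Phi,K}(v_2)\le E_{\Phi,K}(v_1)+2-5\varepsilon .
$$

The errors $d_t=E_1(v_t)-E_{\Phi,K}(v_t)$ thus satisfy $d_2-d_1\ge5\varepsilon$. On the other hand, (1) implies $d_2-d_1\le\frac52\varepsilon+2\delta$. This forces $\delta\ge5\varepsilon/4$. ∎

*Proof of Theorem 3.5.* In this proof, form the functions $a_v$ with $F_N$ in place of $F$. Then $H=\sup_{v\in V_K}a_v$, and these $a_v$ are finite by (2). For any $\Phi:K\to\mathbb R$,

$$
\Phi\ge H-\delta\ \text{ on }K
\quad\Longleftrightarrow\quad
E_{\Phi,K}(v)\ge E_N(v)-\frac\varepsilon2\|v\|^2-\delta\ \text{ for all }v\in V_K. \tag{7}
$$

If (i) holds, then (7) and (1) give

$$
E_{H,K}(v)\le E_{\Phi,K}(v)+\delta\le E_N(v)+\frac\varepsilon2\|v\|^2+2\delta\qquad\text{for all }v\in V_K.
$$

Letting $\delta\to0$ proves (ii).

Assume (ii). Fix $v_0\in V_K$ and apply Proposition 3.1 to $F_N$, with $V=V_K$ and $c=\min_Ka_{v_0}$. Then $H-\delta\le G\le H$ on $K$, so Lemma 2.1 gives a network with $H-\delta\le\mathcal{NN}\le H+\delta$ on $K$. The left inequality and (7) give one half of (1). The right inequality and (ii) give the other. This proves (iii), which trivially implies (i). ∎
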